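# Stability of Adaptive Pricing in Radio Access Network Slicing: A Tight Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the radio access network (RAN) slicing game of D'Oro, Restuccia, Melodia and Palazzo, the network owner adjusts the price of each radio head in proportion to the latest change in its load. We ask how large the step size of this rule can be when demands and capacities are fixed and the tenants reach equilibrium in every slot. For $M\ge2$ tenants and $R\ge2$ radio heads, we prove that the supremum of the step sizes that guarantee convergence is $\Theta(1/\log\min\{M,R\})$, after normalizing by the largest capacity and price sensitivity. Instability at this scale occurs with only two sizes of radio head, and damping does not remove it. The cause is that the equilibrium amplifies price changes, by a worst-case factor of $\Theta(\min\{R,\log M\})$ in the maximum norm. Finally, we show that dividing each step by the capacity of its radio head gives global convergence up to a normalized step size of $1/\sqrt2$, for all $M$ and $R$.**

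## I. Introduction

RAN slicing lets a telco operator (TO) lease its remote radio heads (RRHs) to competing mobile virtual network operators (MVNOs). D'Oro *et al.* [1] model this market as a congestion game in which every MVNO weighs congestion against price with a private coefficient. Since the TO does not know these coefficients, they propose a feedback rule: raise the price of an RRH when its load has grown, and lower it when its load has fallen. They state, without proof and without a condition on the step size, that the prices converge [1, Sec. VIII-C].

In this paper, we ask how aggressive this rule can be, and whether a step size that is safe in a small market remains safe in a large one.

**Challenges.** If all MVNOs have the same price sensitivity, the loads respond to prices through a symmetric matrix, and the answer is elementary. Different sensitivities destroy this symmetry. An MVNO that reacts to a price displaces a second one, which displaces a third, and the effects may add up. In addition, the set of RRHs used by each MVNO changes with the prices, so a local analysis is not enough. The usual strong monotonicity argument handles both issues, but it only certifies step sizes of order $1/\sqrt M$.

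**Contributions.** We study fixed demands and capacities, with the Nash equilibrium (NE) played in each slot. First, we show that price changes are amplified by a factor of $O(\log M)$ at most, and that normalized step sizes below a constant times $1/\log\min\{M,R\}$ are always safe. The proof bounds an electrical current in a network built from the slices. Next, we construct markets in which both bounds are attained up to constant factors. In particular, the convergence statement of [1] fails for arbitrarily small normalized step sizes. Finally, we prove that a capacity-normalized rule, which needs no further information about the MVNOs, tolerates a constant step size. The instability result is asymptotic, and we do not optimize the constants in the logarithmic bounds.

**Paper Organization.** Section II formulates the problem and states the main theorem. Section III describes how the NE responds to prices. Sections IV and V prove convergence and instability, and Section VI treats the normalized rule. Sections VII and VIII contain related work and conclusions. The longer proofs are in the Appendix.

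## II. Network Scenario and Problem Formulation

### A. The Slicing Game

There are $M$ MVNOs and $R$ RRHs. RRH $r$ has capacity $N_r>0$ and price $p_r$. MVNO $m$ has demand $n_m>0$ and price sensitivity $\pi_m\ge0$, and it chooses $\xi_{m,r}\ge0$ with $\sum_r\xi_{m,r}=n_m$. The load and congestion level of RRH $r$ are $X_r=\sum_m\xi_{m,r}$ and $\phi_r=X_r/N_r$. MVNO $m$ minimizes $\sum_r\xi_{m,r}(\phi_r+\pi_mp_r)$. Its *slice* is $\Gamma_m=\{r:\xi_{m,r}>0\}$.

By [1, Prop. 3], the game has a unique NE, which minimizes the strictly convex potential

$$\Phi(\xi)=\sum_r\frac{X_r^2+\sum_m\xi_{m,r}^2}{2N_r}+\sum_{m,r}\pi_mp_r\xi_{m,r}.\tag{1}$$

By the optimality conditions, a feasible allocation is the NE if and only if there are numbers $\lambda_m$ with

$$\xi_{m,r}=N_r\,[\lambda_m-\pi_mp_r-\phi_r]_+\quad\text{for all }m,r.\tag{2}$$

We write $\xi(p)$, $X(p)$ and $\phi(p)$ for the equilibrium values. Adding a constant to all prices leaves them unchanged, so we allow $p\in\mathbb R^R$.

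### B. Adaptive Pricing

Given $p(0)$, $p(1)$ and a step size $\sigma>0$, the rule of [1, Eq. (28)] is

$$p(t+1)=p(t)+\sigma\,[X(p(t))-X(p(t-1))].\tag{3}$$

With $b=p(1)-\sigma X(p(0))$, it telescopes to $p(t+1)=b+\sigma X(p(t))$. It is therefore the case $\gamma=1$ of the damped rule

$$p(t+1)=(1-\gamma)p(t)+\gamma\,[b+\sigma X(p(t))],\qquad 0<\gamma\le1.\tag{4}$$

The price floor that [1] adds to (3) is treated in Remark 1.

**Definition 1.** The *gain* of the rule is $G=\sigma\pi_{\max}N_{\max}$, where $\pi_{\max}=\max_m\pi_m$ and $N_{\max}=\max_rN_r$. Consider all games with at most $M$ MVNOs and at most $R$ RRHs.

- The *safe gain* $G^*(M,R)$ is the supremum of the numbers $g$ such that (3) converges in all these games, from all initial prices, whenever $G<g$.
- The *pass-through factor* $\Psi(M,R)$ is the least constant such that $\|\phi(p')-\phi(p)\|_\infty\le\Psi\,\pi_{\max}\|p'-p\|_\infty$ in all these games, for all $p,p'$.

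**Theorem 2** (Safe Gain and Pass-Through). *For $M,R\ge2$, with absolute implied constants,*

$$G^*(M,R)=\Theta\!\left(\frac1{\log\min\{M,R\}}\right),\qquad \Psi(M,R)=\Theta\big(\min\{R,\log M\}\big).$$

## III. Equilibrium Response to Prices

### A. Slices and Rest Points

**Proposition 3** (Structure).

*(i) At the NE, $\phi_r=\ell(p_r)$ for a convex function $\ell$. Hence $D_m=\{x:\ell(x)+\pi_mx<\lambda_m\}$ is an interval, and $\Gamma_m=\{r:p_r\in D_m\}$.*

*(ii) For all $b$ and all $\sigma_r>0$, the system $p_r=b_r+\sigma_rX_r(p)$, $r=1,\dots,R$, has exactly one solution. We call it the rest point.*

*Proof:* (i) Summing (2) over $m$ gives $\phi_r\ge\sum_{m\in Z}(\lambda_m-\pi_mp_r-\phi_r)$ for every set $Z$ of MVNOs, with equality for the users of $r$. Thus we may take

$$\ell(x)=\max_Z\frac{\sum_{m\in Z}(\lambda_m-\pi_mx)}{|Z|+1}.$$

(ii) The map $X$ is continuous and bounded, so Brouwer's theorem gives a solution. Suppose that $p,p'$ are solutions and that $U=\{r:p'_r>p_r\}$ is nonempty. Then $X'_r>X_r$ on $U$ and $X'_r\le X_r$ elsewhere. If $\lambda'_m\le\lambda_m$, then (2) gives $\xi'_{m,r}\le\xi_{m,r}$ on $U$. Otherwise it gives $\xi'_{m,r}\ge\xi_{m,r}$ outside $U$. In both cases the total that $m$ places on $U$ does not increase, which is a contradiction. ■

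### B. The Linear Response

By (1), $\xi(p)$ is the projection of an affine function of $p$ onto a polytope, in a fixed Euclidean norm. It is therefore continuous and piecewise affine, with finitely many pieces. Apart from finitely many points, a segment of prices with direction $q$ splits into finitely many open intervals on which $\xi$ is affine. The slices are constant on each interval.

Let $N=\operatorname{diag}(N_r)$. For a vector $f$, let $\bar f^{\,m}$ be its capacity-weighted mean over $\Gamma_m$. Define $(L_mf)_r=N_r(f_r-\bar f^{\,m})$ for $r\in\Gamma_m$, and $(L_mf)_r=0$ otherwise. Each $L_m$ is symmetric, with $0\preceq L_m\preceq N$. Put $L=\sum_mL_m$.

On one of the intervals, let $u=-\dot\phi$. Differentiating (2) and using $\sum_r\dot\xi_{m,r}=0$ gives $\dot\xi_m=L_m(u-\pi_mq)$. Since $\sum_m\dot\xi_m=-Nu$,

$$(N+L)u=\sum_m\pi_mL_mq.\tag{5}$$

A bound on $u$ in terms of $q$ that holds for all equilibrium slices integrates to a global Lipschitz bound. We first record what Euclidean estimates give.

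**Proposition 4** (Euclidean Bounds). *Rule (3) converges if $G<2/\sqrt M$. If all sensitivities are equal, it converges if $G<1+1/M$, and this threshold is sharp.*

*Proof:* Let $\|f\|_N^2=f^TNf$. By (5) and completion of squares,

$$\|u\|_N^2=\sum_m\big(\pi_mu^TL_mq-u^TL_mu\big)\le\tfrac14M\pi_{\max}^2\|q\|_N^2 .$$

If all sensitivities are equal, then $u=\pi_{\max}(I+N^{-1}L)^{-1}N^{-1}Lq$. Here $N^{-1}L$ is self-adjoint for $\|\cdot\|_N$ with spectrum in $[0,M]$, so $\|u\|_N\le\frac M{M+1}\pi_{\max}\|q\|_N$. In either case the stated condition makes $p\mapsto b+\sigma X(p)$ a contraction.

For sharpness, take $R=2$, $N_r=\pi_m=1$ and $q=(1,-1)$. Near a constant price vector $p^0$ we have $u=\frac M{M+1}q$. For $\sigma=1+1/M$ and small $\varepsilon$, the sequence $p^0+(-1)^t\varepsilon q$ solves (3). ■

## IV. Convergence Analysis

### A. An Electrical Representation

Fix an NE and an RRH $s$. Form a resistor network whose nodes are the RRHs, the MVNOs and a ground node. Join RRH $r$ to the ground, and to every MVNO that uses it, by an edge of conductance $N_r$. Send a unit current from $s$ to the ground.

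Let $V\ge0$ be the potentials, with the ground at zero. Let $J_{m,r}=N_r(V_r-V_m)$ for $r\in\Gamma_m$, and $J_{m,r}=0$ otherwise. Kirchhoff's law reads

$$\sum_rJ_{m,r}=0,\qquad N_rV_r+\sum_mJ_{m,r}=\mathbf 1\{r=s\}.\tag{6}$$

For the vector $V$ of RRH potentials, this means $J_{m,r}=(L_mV)_r$ and $((N+L)V)_r=\mathbf 1\{r=s\}$. Multiplying (5) by $V^T$ gives

$$u_s=\sum_{m,r}\pi_mq_rJ_{m,r}=\int_0^{\pi_{\max}}\sum_rq_rI_r(\theta)\,d\theta,\qquad I_r(\theta)=\sum_{m:\,\pi_m>\theta}J_{m,r}.\tag{7}$$

Let $t_m=\frac12\sum_r|J_{m,r}|$ be the current through MVNO $m$. The key estimate concerns MVNOs whose price intervals share a point.

**Proposition 5** (Current Through Overlapping Slices). *Fix $x\in\mathbb R$ and let $F=\{m:x\in D_m\}$. Call RRH $r$ large if $N_r\ge N_{\max}/R$, and let $F'$ consist of the members of $F$ that use a large RRH. Then*

$$\sum_{m\in F}t_m\le12(1+\log_2M),\qquad\sum_{m\in F'}t_m\le32(1+2\log_2R).$$

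*Moreover, $|I_r(\theta)|\le1$ for all $r$ and $\theta$.*

The proof is given in Appendix A.

### B. Pass-Through and Convergence

Define $\Lambda=\min\{26+24\log_2M,\ 67+128\log_2R\}$.

**Theorem 6** (Logarithmic Bounds). *We have $\Psi(M,R)\le\min\{R,\ 26+24\log_2M\}$. If $G<1/\Lambda$, then (3) and (4) converge geometrically from all initial prices.*

*Proof:* Fix $\theta$. Let $x$ minimize $\ell(x)+\theta x$ over $[\min_rp_r,\max_rp_r]$, and define $F$ from this $x$. Let $r\in\Gamma_m$. If $p_r\ge x$ and $\pi_m>\theta$, or if $p_r<x$ and $\pi_m\le\theta$, then

$$\ell(x)+\pi_mx\le\ell(p_r)+\pi_mp_r<\lambda_m,$$

so $m\in F$. For $p_r\ge x$, therefore, only members of $F$ contribute to $I_r(\theta)$. For $p_r<x$, we use (6) to express $I_r(\theta)$ through the MVNOs with $\pi_m\le\theta$. In both cases,

$$|I_r(\theta)|\le\big|\mathbf 1\{r=s\}-N_rV_r\big|+\sum_{m\in F}|J_{m,r}|.\tag{8}$$

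Since $\sum_rN_rV_r=1$, the first terms sum to at most 2. Proposition 5 gives

$$\sum_r|I_r(\theta)|\le\min\{R,\ 26+24\log_2M\},$$

and (7) yields the bound on $\Psi$.

Summing (8) over the large RRHs only gives at most $66+128\log_2R$. The other RRHs have total capacity at most $N_{\max}$, and $|I_r(\theta)|\le1$. Together with the previous bound, this shows $\sum_rN_r|I_r(\theta)|\le\Lambda N_{\max}$. In the norm $\|q\|_*=\max_r|q_r|/N_r$, (7) now gives

$$\sigma\|X(p')-X(p)\|_*=\sigma\|\phi(p')-\phi(p)\|_\infty\le G\Lambda\,\|p'-p\|_*.\tag{9}$$

Thus (4) is a contraction when $G\Lambda<1$. ■

With these constants, the bound in terms of $M$ overtakes Proposition 4 only at about $M=10^6$. Its purpose is to identify the correct order.

## V. Instability Analysis

We now show that the logarithm is necessary. We arrange groups of RRHs in a chain, in increasing order of price. Each link of the chain converts a local price change into a change of congestion on all more expensive RRHs, and these changes add up. A chain of $K$ links uses $2^{O(K)}$ MVNOs and RRHs.

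**Proposition 7** (An Amplifying Market). *For every sufficiently large integer $K$, there are a game with $M,R\le128^K$, $N_r\in\{1,2\}$ and $\pi_{\max}=N_{\max}=2$, and a price vector $p^0$, such that $\phi(p^0+q)=\phi(p^0)-Sq$ for all small $q$. The matrix $NS$ has a nonreal eigenvalue $\mu$ with $\operatorname{Re}\mu<-K/80$. Furthermore, $\Psi(128^K,2K+2)\ge K/15-O(1)$.*

The construction is given in Appendix B.

**Theorem 8** (Instability at Vanishing Gain). *In the game of Proposition 7:*

*(i) For some $G<320/K$, rule (3) has a trajectory that does not converge.*

*(ii) There is an open set $\Omega$ of pairs $(\sigma,b)$, containing a pair for every gain $G>320/K$, with the following property. For each $\gamma\in(0,1]$ and each $p(0)$, rule (4) fails to converge for almost every $(\sigma,b)\in\Omega$.*

*Proof:* Put $A=NS$, so that $X(p)=c-Ap$ on an open neighborhood $U$ of $p^0$, for some vector $c$. Note that $G=4\sigma$.

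(i) Let $Av=\mu v$ with $v\neq0$, and take $\sigma=1/|\mu|<80/K$. For small $\varepsilon>0$, the sequence $p(t)=p^0+\varepsilon\operatorname{Re}[(-\sigma\mu)^tv]$ stays in $U$ and solves (3). It does not converge, because $-\sigma\mu$ is nonreal and has modulus one.

(ii) The matrix $I+\sigma A$ is invertible, since otherwise some $b$ would have several rest points near $p^0$. Let $\Omega$ consist of the pairs with $\sigma>80/K$ and $p^*:=(I+\sigma A)^{-1}(b+\sigma c)\in U$. This set is open and contains $(\sigma,p^0-\sigma X(p^0))$ for each such $\sigma$.

Suppose that (4) converges for a pair in $\Omega$. By Proposition 3, its limit is $p^*$, so it eventually stays in $U$. Let $w^TA=\mu w^T$ with $w\ne0$. Inside $U$, each step multiplies $w^T(p(t)-p^*)$ by $1-\gamma-\gamma\sigma\mu$, whose real part exceeds one. Hence $w^Tp(t)=w^Tp^*$ for some $t$, which implies

$$(1+\sigma\mu)\,w^Tp(t)-w^T(b+\sigma c)=0.\tag{10}$$

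Fix $t$ and the sequence of affine pieces of $X$ visited before time $t$. The left side of (10) is then a polynomial in $(\sigma,b)$. It is not the zero polynomial, because at $\sigma=-1/\mu$ it equals $-w^T(b-c/\mu)$. Its real zeros therefore form a null set, and there are only countably many such polynomials. ■

*Proof of Theorem 2:* Theorem 6 bounds $G^*$ from below and $\Psi$ from above. Theorem 8(i), with $K=\lfloor\frac17\log_2\min\{M,R\}\rfloor$, gives $G^*\le320/K$. Proposition 7, with $K=\min\{\lfloor\frac17\log_2M\rfloor,\lfloor R/2\rfloor-1\}$, bounds $\Psi$ from below. If the relevant $K$ is below an absolute constant, the two-RRH example of Proposition 4 suffices, since it gives $G^*\le2$ and $\Psi\ge1/2$. ■

*Remark 1.* In [1], $p_r(t+1)$ is raised to a cost $C(X_r(p(t)))$ whenever (3) falls below it. If $C$ is $\sigma$-Lipschitz, the modified rule still converges for $G<1/\Lambda$. Indeed, for $t\ge2$ we have $p_r(t)=\max\{p_r(t),C(X_r(p(t-1)))\}$, so

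$$|p_r(t+1)-p_r(t)|\le\sigma\,|X_r(p(t))-X_r(p(t-1))|.$$

By (9), the increments decay geometrically. The trajectory of Theorem 8(i) also survives, since adding a large constant to all prices makes the floor inactive.

## VI. Capacity-Normalized Pricing

The TO knows its own capacities, so it can use the step size $\tau/N_r$ at RRH $r$. This amounts to reacting to congestion levels:

$$p(t+1)=p(t)+\tau\,[\phi(p(t))-\phi(p(t-1))].\tag{11}$$

A single step can still amplify a disturbance by a logarithmic factor. Nevertheless, the rule tolerates a constant gain.

**Theorem 9** (A Size-Independent Step). *If $\tau>0$ and $\tau\pi_{\max}\le1/\sqrt2$, then (11) converges from all initial prices, for all $M$, $R$, demands and capacities. The constant $1/\sqrt2$ cannot be replaced by any number greater than one.*

The proof is given in Appendix C.

In particular, the original rule (3) converges for $G\le1/\sqrt2$ when all capacities are equal. Together with Proposition 4, this shows that instability at vanishing gain requires both unequal sensitivities and unequal capacities.

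## VII. Related Work

The game, its potential and rule (3) are due to [1], which gives no step-size condition. The quadratic programming description of affine atomic splittable games appears in [2]. Klimm and Warode [3] describe their equilibria by block Laplacians and trace them as the demands vary. Equation (5) is a parallel-link counterpart of that description, with prices as the parameters. Lipschitz bounds from strong monotonicity are classical [4], and Proposition 4 is an application of that method. We know of no earlier logarithmic bound on the pass-through factor or the safe gain, in either direction.

Tolls that enforce optimal flows exist for heterogeneous atomic splittable users [5], but this does not address the convergence of a feedback rule. Sandholm [6] gives convergent adaptive tolls for nonatomic users with a common value of time. Fujishima [7] allows different values of time, known to the planner, and proves stability of an aggregate-based scheme under replicator dynamics for two populations on two links. In our setting the users are atomic, the update does not use their individual sensitivities, and the question is how stability scales with the size of the market.

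For given loads, (1) is a one-dimensional quadratically regularized transport problem. The convexity behind Proposition 3(i) is known in that setting; see [8, Lemma 2.1]. González-Sanz and Nutz [9] prove local Lipschitz stability of the transport potentials in the maximum norm, under assumptions on the marginals. Here the loads are determined by the game, and our bound is global and independent of demands and capacities.

Level cuts are a standard way to bound electrical flows [10]; see [11] for localization in general graphs. Proposition 5 combines such cuts with medians taken over nested slices. The proof of Theorem 9 uses the multiplier method of Zames and Falb [12], in a discrete-time form familiar from optimization [13]. What we add is a single multiplier that is valid for every sensitivity at once.

## VIII. Conclusions

For fixed demands and capacities, we have determined the safe gain of adaptive pricing in the RAN slicing game, and the worst-case pass-through of prices to congestion, up to constant factors. A uniform step size must shrink logarithmically as the market grows, whereas a capacity-normalized step size need not shrink at all. The best constant for the normalized rule lies in $[1/\sqrt2,1]$, and we have not determined it.

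## Appendix

### A. Proof of Proposition 5 (Current Through Overlapping Slices)

A *level cut* is the set of edges leaving a node set of the form $\{V>h\}$ or $\{V\ge h\}$. Every such edge carries current outward, and the net outflow of any node set is at most one. Hence **the total absolute current on a level cut is at most one**.

The current that RRH $r$ receives from MVNOs crosses the cut of $\{V>V_r\}$. The current that it sends to them crosses the cut of $\{V\ge V_r\}$. Thus $I_r(\theta)$ is a difference of two numbers in $[0,1]$, and $|I_r(\theta)|\le1$.

By (6), $t_m$ equals both the inflow and the outflow of $m$. For $m\in F$, split $\Gamma_m$ into two *sides*,

$$\Gamma_m^+=\{r\in\Gamma_m:p_r\ge x\},\qquad\Gamma_m^-=\{r\in\Gamma_m:p_r<x\}.$$

The intervals $D_m$ all contain $x$. Therefore the sets $\Gamma_m^+$ are totally ordered by inclusion, and so are the sets $\Gamma_m^-$.

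*1) The bound in terms of $M$:* Rank the members of $F$ by decreasing $\Gamma_m^+$. If the rank of $m$ lies in $[k,2k)$, with $k$ a power of two, let $\tau_m^+$ be a fixed median of the potentials of the first $k$ members. Put $\epsilon_m^+=2/k$.

Every $r\in\Gamma_m^+$ is adjacent to these $k$ members. If $V_r>\tau_m^+$, it sends a current of at least $\frac k2N_r(V_r-\tau_m^+)$ across the cut of $\{V>\tau_m^+\}$. The symmetric statement holds if $V_r<\tau_m^+$. Hence

$$\sum_{r\in\Gamma_m^+}N_r[V_r-\tau_m^+]_+\le\epsilon_m^+,\qquad\sum_{r\in\Gamma_m^+}N_r[\tau_m^+-V_r]_+\le\epsilon_m^+.\tag{12}$$

Define $\tau_m^-$ and $\epsilon_m^-$ in the same way from the other sides. With $\kappa=1+\lfloor\log_2M\rfloor$, there are at most $2\kappa$ distinct medians, and $\sum_{m\in F}(\epsilon_m^++\epsilon_m^-)\le4\kappa$.

Let $\mathcal H$ consist of the medians and the midpoints of consecutive medians in sorted order. Then $|\mathcal H|\le4\kappa$. The closed middle third of the interval between any two medians contains a point of $\mathcal H$. Indeed, if it contains no median, it contains the midpoint of the two consecutive medians that straddle it.

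Fix $m\in F$. By symmetry between the sides, assume $\tau_m^-\le\tau_m^+$. Choose $h\in\mathcal H$ in the middle third of $[\tau_m^-,\tau_m^+]$. Let $c_m$ be the current on the edges at $m$ that belong to the cut of $\{V>h\}$. We claim that

$$t_m\le c_m+2(\epsilon_m^++\epsilon_m^-).\tag{13}$$

We check this using (12) for both sides.

- If $V_m\ge\tau_m^+$, the inflow of $m$ is at most $\epsilon_m^++\epsilon_m^-$. If $V_m\le\tau_m^-$, the same bound holds for its outflow.
- If $h<V_m<\tau_m^+$, the outflow to $\Gamma_m^+$ is at most $\epsilon_m^+$. For $r\in\Gamma_m^-$ with $V_r>h$,
$$V_m-V_r\le\tau_m^+-h\le2(h-\tau_m^-)\le2(V_r-\tau_m^-),$$
so these RRHs receive at most $2\epsilon_m^-$. All remaining outflow is counted in $c_m$.
- If $\tau_m^-<V_m\le h$, the inflow from $\Gamma_m^-$ is at most $\epsilon_m^-$. For $r\in\Gamma_m^+$ with $V_r\le h$,
$$V_r-V_m\le h-\tau_m^-\le2(\tau_m^+-h)\le2(\tau_m^+-V_r),$$
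so these RRHs supply at most $2\epsilon_m^+$. All remaining inflow is counted in $c_m$.

Each edge meets at most one MVNO, so $\sum_mc_m\le|\mathcal H|$. Summing (13) gives $\sum_{m\in F}t_m\le12\kappa$.

*2) The bound in terms of $R$:* For $m\in F'$, choose a side of greatest total capacity. That capacity lies in $[N_{\max}/R,\ RN_{\max}]$. Classify the members of $F'$ by the sign of the chosen side and the dyadic range of its capacity. There are at most $2(1+2\log_2R)$ classes.

In one class, let $Z$ be the smallest chosen side and $W$ its capacity. Every slice in the class contains $Z$ and has capacity at most $4W$. Let $h$ be a capacity-weighted median of $V$ on $Z$.

If $V_m>h$, then $m$ sends at least $\frac W2(V_m-h)$ across the cut of $\{V>h\}$. Its remaining outflow is at most $\frac{7W}2(V_m-h)$. So $t_m$ is at most eight times its current on that cut. If $V_m<h$, the same argument applies to the inflow and the cut of $\{V\ge h\}$. If $V_m=h$, all inflow crosses the first cut. The class therefore contributes at most 16. ■

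### B. Proof of Proposition 7 (An Amplifying Market)

Let $K\ge7$. All implied constants are independent of $K$.

*1) The market:* The RRHs form groups $\mathcal A_0,\mathcal B_0,\mathcal A_1,\mathcal B_1,\dots,\mathcal A_K,\mathcal B_K$, listed by increasing price. In both tables, $1\le j\le K$.

| Group | Capacity of each RRH | Total capacity | Price $p^0$ |
|---|---|---|---|
| $\mathcal A_0$ | 2 | $4^K$ | $-4K-1$ |
| $\mathcal B_0$ | 1 | $2$ | $1$ |
| $\mathcal A_j$ | 2 | $2\cdot4^{j-1}$ | $4j-1$ |
| $\mathcal B_j$ | 1 | $4^j$ | $4j+1$ |

The groups from $\mathcal B_0$ through $\mathcal B_j$ have total capacity $2\cdot4^j$, and all groups together have $3\cdot4^K$. The MVNOs form the following classes.

| Class | Size | Sensitivity | Intended slice |
|---|---|---|---|
| $\mathcal P_0$ | $T=64^K$ | $\alpha_0=2$ | $\mathcal A_0\cup\mathcal B_0$ |
| $\mathcal P_j$ | $T$ | $\alpha_j=(K+1-j)/K^2$ | $\mathcal A_j\cup\mathcal B_j$ |
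| $\mathcal W_j$ | $k_j=8^K2^{K-j}$ | 1 | $\mathcal B_0$ through $\mathcal A_j$ |
| $\mathcal W_{K+1}$ | $k_{K+1}=8^K$ | 1 | $\mathcal B_0$ through $\mathcal B_K$ |

We have $\sum_{i>j}k_i=k_j$ for $j\le K$, and $M=(K+1)64^K+16^K\le128^K$.

*2) Realizing the slices:* Let $E$ be the convex piecewise affine function with breakpoints $2,6,\dots,4K-2$, successive slopes $-\alpha_0,\dots,-\alpha_K$, and $E(4K+1)=32^K$. We choose $\lambda_m$ by specifying the line $l_m(x)=\lambda_m-\pi_mx$.

For $m\in\mathcal P_j$, let $l_m$ extend the piece of $E$ with slope $-\alpha_j$. Then $l_m-E$ is zero at the prices of the intended slice, and at most $-K^{-2}$ at the other prices.

For $m\in\mathcal W_j$, let $l_m$ have slope $-1$ and meet $E$ at $4j$. Then $l_m-E$ has slope $1$ to the left of $2$, and slopes in $[-1,-6/7]$ to the right. Its value at $2$ lies in $[12/7,\,4K+2]$. Hence it exceeds $1/2$ at the prices of the intended slice, and is below $-1/2$ at the other prices.

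Let $d_r$ count the MVNOs in the classes $\mathcal W_j$ whose intended slice contains $r$. Let $Q_r$ be the sum of $l_m(p_r^0)-E(p_r^0)$ over these MVNOs. Then

$$0\le Q_r\le(4K+2)16^K<32^K\le E(p_r^0)\le2\cdot32^K .$$

Set

$$\delta_r=\frac{E(p_r^0)-Q_r}{1+T+d_r}\in(0,K^{-2}),\qquad\phi_r=E(p_r^0)-\delta_r .$$

The number $l_m(p_r^0)-\phi_r$ is strictly positive on the intended slice and strictly negative elsewhere. Moreover,

$$\sum_m[l_m(p_r^0)-\phi_r]_+=(T+d_r)\delta_r+Q_r=\phi_r .$$

Define $\xi$ by (2) and put $n_m=\sum_r\xi_{m,r}>0$. Then $\xi$ is the NE at $p^0$. The multipliers $\lambda_m$ are the minimum marginal costs, so they are continuous in $p$. The strict signs therefore keep the slices constant near $p^0$. Thus $\phi(p^0+q)=\phi(p^0)-Sq$ for small $q$, where $u=Sq$ solves (5).

*3) The response:* Let $q$ be constant on each group. By symmetry, so is $Sq$. Put $e_j=q(\mathcal A_j)-q(\mathcal B_j)$. We show that

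$$(Sq)_r=\frac15\Big(\sum_{j<i}e_j-\frac23\sum_{j=0}^Ke_j\Big)+O(\|q\|_\infty)\qquad\text{for }r\in\mathcal A_i\cup\mathcal B_i.\tag{14}$$

We first solve (5) without the term $Nu$. Write $L^{(j)}$ for the matrix $L_m$ of a member of $\mathcal P_j$. The right side of (5) is

$$Lq+\sum_{j=0}^KT(\alpha_j-1)L^{(j)}q.$$

Fix $j\ge1$. Let $\omega_j$ equal $2N_r$ on $\mathcal A_j$, $-N_r$ on $\mathcal B_j$, and zero elsewhere. Then $L^{(j)}q=e_j\omega_j/3$. Let $\chi_j$ equal $0$ on the groups before $\mathcal A_j$, $-2$ on $\mathcal A_j$, $3$ on $\mathcal B_j$, and $1$ on all later groups.

The vector $\chi_j$ is constant on the slices of $\mathcal P_i$ for $i\ne j$, and of $\mathcal W_i$ for $i<j$. Its capacity-weighted mean is $-1$ on the slice of $\mathcal W_j$, and $+1$ on the slices of $\mathcal W_i$ for $i>j$. Since $\sum_{i>j}k_i=k_j$, the classes $\mathcal W_i$ together contribute to $(L\chi_j)_r/N_r$ the value $-4k_j$ on $\mathcal A_j$, the value $2k_j$ on $\mathcal B_j$, and zero elsewhere. Adding the contribution of $\mathcal P_j$ gives $L\chi_j=-(2k_j+5T/3)\,\omega_j$. Hence

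$$L(\beta_je_j\chi_j)=T(\alpha_j-1)L^{(j)}q,\qquad\beta_j=\frac{(1-\alpha_j)T}{5T+6k_j}=\frac15+O(1/K).$$

The first identity also holds for $j=0$, with $\beta_0=1$ and $\chi_0$ the indicator of $\mathcal A_0$. Therefore

$$u^0=q+\sum_{j=0}^K\beta_je_j\chi_j-c_0\mathbf 1$$

satisfies $Lu^0=\sum_m\pi_mL_mq$. Choose $c_0$ so that $\mathbf 1^TNu^0=0$. For $j\ge1$, the capacity-weighted mean of $\chi_j$ over all RRHs is $2/3$. So $u^0$ satisfies (14), and $\|u^0\|_\infty=O(K)\|q\|_\infty$.

It remains to bound $y=Sq-u^0$. We have $(N+L)y=-Nu^0$, and hence $\mathbf 1^TNy=0$. Thus $\|y\|_\infty\le\max_{r,r'}|y_r-y_{r'}|$.

The slices of $\mathcal P_0$ and $\mathcal W_{K+1}$ overlap and cover all RRHs. Passing through their two means and a common RRH, we can bound any $|y_r-y_{r'}|$ by a sum of at most four distinct terms of the form $|y_{r''}-\bar y^{\,m}|$. Both classes have at least $8^K$ members, and all capacities are at least one. The Cauchy–Schwarz inequality gives

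$$\tfrac14\,8^K\|y\|_\infty^2\le y^TLy\le-y^TNu^0\le3\cdot4^K\|y\|_\infty\|u^0\|_\infty .$$

So $\|y\|_\infty=O(K2^{-K})\|q\|_\infty$, which proves (14).

*4) Pass-through:* Let $q$ be the indicator of $\bigcup_j\mathcal A_j$. By (14), $(Sq)_r=-\frac2{15}K+O(1)$ on $\mathcal A_0$. By (2), merging each group into one RRH of the same total capacity preserves the congestion levels for prices that are constant on groups. The merged game has $2K+2$ RRHs and $\pi_{\max}=2$, which gives the bound on $\Psi$.

*5) The eigenvalue:* We return to the unmerged game. Divide $[0,1]$ into $K+1$ equal intervals. Define an operator $\mathcal T_K$ on $L^\infty([0,1];\mathbb C^2)$ as follows. Given $(f,g)$, let $q(\mathcal A_j)$ and $q(\mathcal B_j)$ be the averages of $f$ and $g$ on the $j$th interval. Apply $NS/(K+1)$, and read the result as a pair of step functions. Every nonzero eigenvalue of $\mathcal T_K$ is an eigenvalue of $NS/(K+1)$.

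By (14), $\|\mathcal T_K-\mathcal T\|=O(1/K)$, where

$$\mathcal T(f,g)=(2h,h),\qquad h(x)=\frac15\Big(\int_0^x(f-g)-\frac23\int_0^1(f-g)\Big).$$

The operator $\mathcal T$ is compact by the Arzelà–Ascoli theorem. Let $\zeta$ be the principal logarithm of $-1/2$. For $(f,g)=(2e^{\zeta x},e^{\zeta x})$,

$$h(x)=\frac{e^{\zeta x}-1-\frac23(e^\zeta-1)}{5\zeta}=\frac{e^{\zeta x}}{5\zeta}.$$

So $1/(5\zeta)\approx-0.0134-0.0607\,\mathrm i$ is an eigenvalue of $\mathcal T$. By compactness, it is isolated and has finite algebraic multiplicity. Any such eigenvalue is a limit of eigenvalues of operators that converge to $\mathcal T$ in norm [14, Ch. IV, §3.5]. Hence $NS$ has eigenvalues $\mu_K$ with $\mu_K/(K+1)\to1/(5\zeta)$. For large $K$, $\mu_K$ is nonreal and $\operatorname{Re}\mu_K<-K/80$. ■

### C. Proof of Theorem 9 (A Size-Independent Step)

Write (11) as $p(t+1)=b+\tau\phi(p(t))$ for $t\ge0$. Let $p^*$ be the rest point, with equilibrium values $\xi^*$ and $\phi^*$. Put $d(t)=\phi(p(t))-\phi^*$ for $t\ge0$, and $d(t)=0$ for $t<0$. Let $\rho=1/\sqrt2$, $\epsilon_m=\tau\pi_m\in[0,\rho]$, and

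$$e_m(t)=d(t)+\epsilon_md(t-1).$$

*1) A convex function for each MVNO:* Let $g_m(c)$ be the minimum of $c^Tz+\sum_rz_r^2/(2N_r)$ over the strategies $z$ of MVNO $m$. This function is concave, and the minimizer is a supergradient. By (2), the minimizer for $c=\phi(p)+\pi_mp$ is $\xi_m(p)$. With $c_m^*=\phi^*+\pi_mp^*$, the function

$$F_m(e)=g_m(c_m^*)+e^T\xi_m^*-g_m(c_m^*+e)$$

is convex and nonnegative, and $F_m(0)=0$. For $t\ge1$ we have $\phi(p(t))+\pi_mp(t)=c_m^*+e_m(t)$. Hence $y_m(t)=\xi_m^*-\xi_m(p(t))$ is a subgradient of $F_m$ at $e_m(t)$. Also, $\sum_my_m(t)=-Nd(t)$.

*2) A common multiplier:* Put $z_2=\rho^2$ and $z_k=\frac25\rho^k$ for $k\ge3$. Then

$$Z=\sum_{k\ge2}z_k=\frac12+\frac{1+\sqrt2}5<1.$$

Fix $m$, and define $h_1=\epsilon_m$ and $h_k=z_k-\epsilon_mh_{k-1}$ for $k\ge2$. We claim that $0\le h_k\le z_k$ for all $k\ge2$. This is clear for $k=2$. For $k=3$, it follows from

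$$0\le\epsilon_m(\rho^2-\epsilon_m^2)\le\frac{2\rho^3}{3\sqrt3}<z_3 .$$

For $k\ge4$, it follows by induction from $0\le\epsilon_mh_{k-1}\le\rho z_{k-1}=z_k$.

Summing the recursion gives $H:=\sum_{k\ge1}h_k=(Z+\epsilon_m)/(1+\epsilon_m)<1$. Comparing coefficients shows that

$$v(t):=d(t)-\sum_{k\ge2}z_kd(t-k)=(1-H)e_m(t)+\sum_{k\ge1}h_k\,[e_m(t)-e_m(t-k)].\tag{15}$$

The vector $v(t)$ does not depend on $m$.

*3) Summation:* By (15) and the subgradient inequality, for $t\ge1$,

$$y_m(t)^Tv(t)\ge F_m(e_m(t))-\sum_{k\ge1}h_kF_m(e_m(t-k)).$$

Sum this over $1\le t\le n$. Since $F_m\ge0$, $H<1$, $e_m(0)=d(0)$ and $e_m(t)=0$ for $t<0$, the sum is at least $-F_m(d(0))$. Summing over $m$ and applying the Cauchy–Schwarz inequality gives

$$\sum_mF_m(d(0))\ \ge\ \sum_{t=1}^nd(t)^TNv(t)\ \ge\ \sum_{t=1}^n\|d(t)\|_N^2-Z\sum_{t=0}^n\|d(t)\|_N^2 .$$

As $Z<1$, the series $\sum_t\|d(t)\|_N^2$ converges. Thus $d(t)\to0$ and $p(t)\to p^*$.

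Finally, the two-RRH example of Proposition 4 has unit capacities, so it is also a nonconvergent trajectory of (11), with $\tau\pi_{\max}=1+1/M$. Letting $M$ grow proves the last claim. ■
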